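# A Conditional Characterization of Parsimonious Learning-Augmented Approximation for Boolean 2-CSPs on Graphs with $n^{1+\Omega(1)}$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Escoffier and Xefteris showed that a few predicted bits of an optimal solution remove the exponential dependence on $1/\epsilon$ from the approximation scheme for dense instances. For Boolean Max-2-CSP, we determine how many bits this takes on every class of constraint graphs with $n^{1+\Omega(1)}$ edges. Up to factors $n^\gamma\,\mathrm{poly}_\gamma(1/\epsilon)$ with $\gamma>0$ arbitrarily small, $b(G)$ bits suffice for a $(1-\epsilon)$-approximation in time $\mathrm{poly}(n/\epsilon)$ if and only if a constant power of $G$ has density $1/b(G)$ in a robust sense. Equivalently, a robust threshold rank of $G$ is at most $b(G)$. A single algorithm achieves the upper bound unconditionally, using predictions on random variables, and its ratio degrades linearly with the prediction error. The lower bound holds graph by graph and against arbitrary advice. It assumes that coNP is not contained in NP/poly, even infinitely often.

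## 1 Introduction

A learning-augmented algorithm receives possibly erroneous predictions together with its input. Following Lykouris and Vassilvitskii [18], one asks that it be *consistent* when the predictions are right, *smooth* when they contain a few errors, and *robust* in all cases. Since consulting a predictor has a cost, one also wants the algorithm to be *parsimonious* [17].

Bampis, Escoffier and Xefteris [6] brought parsimony to NP-hard optimization. On dense instances of problems such as Max-CUT, they predict the optimal values of $\log n\cdot\mathrm{poly}(1/\epsilon)$ random variables. With correct predictions they obtain a $(1-\epsilon)$-approximation in polynomial time, independently of $\epsilon$. Cohen-Addad et al. [8] and Ghoshal et al. [13] handle sparser graphs, using noisy predictions for all variables or correct ones for a random fraction of them. Antoniadis et al. [3] use predictions of entire solutions.

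Two questions remain. Which property of an instance makes few predictions sufficient? And would a better designed prediction, which need not reveal values of variables at all, be much shorter? We answer both for Boolean constraints of arity two on graphs of polynomial average degree, under a complexity assumption.

**Approximation algorithms.** Dense instances have a PTAS based on exhaustive sampling [5], which extends to $n^{1+\alpha}$ edges in subexponential time [12]. Another line of work replaces density by *threshold rank*, the number of large eigenvalues of the constraint graph [4, 7, 16, 20]. Recent algorithms of this kind, due to Anderson et al. [2], enumerate a net of a subspace and solve a convex program for each point. The index of the right point can be viewed as advice, so low threshold rank is known to be sufficient for short advice.

Low threshold rank is not necessary for a PTAS, as a disjoint union of cliques shows. We prove that a robust version of it is necessary, in our setting, for short advice. Classifications over arbitrary classes of constraint graphs have been studied for running time over unbounded domains, both for exact solutions [19] and for approximation [21]. We know of no earlier one for predictions or advice.

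### 1.1 Our contribution

We consider the following problems on a graph $G$ with $n$ vertices and $m$ edges. Each vertex is a variable in $\{-1,1\}$, and the goal is to satisfy as many constraints as possible.

- **Max-2-CSP:** each edge carries a satisfiable constraint on its endpoints. This includes Max-CUT, Max-DICUT and Max-2-SAT with one constraint per edge.
- **Max-2-LIN:** each edge $uv$ carries an equation $x_ux_v=\pm1$.

Our result involves three graph parameters, defined formally in Section 2.

- The *sparsity* $\mathrm{sp}_{t,\epsilon}(G)$ is the inverse density of the $t$-th power of $G$, after discarding an $\epsilon$ fraction of the random walks. A $\Delta$-regular graph has $\mathrm{sp}_{1,\epsilon}=n/\Delta$.
- The *fragmentation* $\mathrm{fr}_\epsilon(G)$ is the largest $k$ for which disjoint pieces of relative volume at most $1/k$ can retain an $\epsilon$ fraction of the edges.
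- The *robust threshold rank* $\mathrm{rk}_\epsilon(G)$ counts the eigenvalues of magnitude above $\epsilon$, after deleting at most an $\epsilon$ fraction of the volume.

We design an algorithm LAA-2CSP, which asks for predictions on a random sample $S$ of variables. We compare it with all *advice algorithms*. These may be tailored to $G$, and their advice may be any function of the instance and of their random bits.

**Theorem 1.** *Suppose that coNP is not contained in NP/poly even infinitely often (Assumption 4). Let $\alpha>0$, let $\mathcal G$ be a class of graphs with $m\ge n^{1+\alpha}$, and let $b(G)\in[1,n]$ be any function on $\mathcal G$. Read each statement below with the prefix: "for every $\gamma>0$ there are positive integers $C,t$ such that, for all $G\in\mathcal G$ and $\epsilon\in(0,\frac12]$, with $N=b(G)\,n^\gamma\epsilon^{-C}$". Then the five statements are equivalent.*

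- **(a)** *With a sample of some size $|S|\le N$, LAA-2CSP is a $\big(1-\epsilon-32\frac{\mathit{error}}{|S|}\big)$-approximation for Max-2-CSP on $G$ with probability at least $1-1/n$.*
- **(b)** *Max-2-LIN on $G$ has an advice algorithm with ratio $1-\epsilon$, size at most $(n/\epsilon)^C$ and at most $N$ advice bits.*
- **(c)** $\mathrm{fr}_\epsilon(G)\le N$.
- **(d)** $\mathrm{sp}_{t,\epsilon}(G)\le N$.
- **(e)** $\mathrm{rk}_\epsilon(G)\le N$.

*The complexity assumption is used only for (b) $\Rightarrow$ (c).*

Thus the relevant density is that of a constant power of $G$. Moreover, up to the stated factors, no form of advice is shorter than the values of random variables. Graphs of similar degree can behave very differently. In Section 6 we give natural graphs of small polynomial degree that need almost $n^2/m$ bits, and others on which $n^\gamma\,\mathrm{poly}_\gamma(1/\epsilon)$ predictions suffice for every $\gamma>0$.

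Section 3 presents the algorithm. It combines spectral truncation, as in [20], with a linear program from [13]. Section 4 contains the main step: many independent NP-hard instances can be hidden in *any* fragmentable graph with enough edges, whatever its pieces look like. Section 5 relates the three parameters and proves Theorem 1.

The restrictions deserve comment. Some assumption on $\mathcal G$ is needed, because paths are highly fragmentable and yet easy. The lower bound uses inverse polynomial $\epsilon$, as the example of disjoint cliques rules out a bound for fixed $\epsilon$. It is stated for Max-2-LIN because $G$ carries only one Max-CUT instance; Section 6 gives variants for Max-2-SAT and Max-CUT. We do not treat higher arities.

## 2 Notation and Preliminaries

Graphs are simple and have no isolated vertices. Let $d_v$ be the degree of $v$ and let $\pi(v)=d_v/2m$. Let $P$ be the transition matrix of the simple random walk, and let $X_0,X_1,\dots$ be this walk started from $\pi$. For $T\subseteq V$, let $e(T)=\Pr[X_0,X_1\in T]$. This is the fraction of edges inside $T$, and $e(T)\le\pi(T)$. For a matrix $M$, we obtain $M[U]$ by zeroing the rows and columns outside $U$.

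**Definition 2.** Let $\epsilon\in(0,\frac12]$ and let $t\ge1$ be an integer.

- $\mathrm{sp}_{t,\epsilon}(G)$ is the least $K\ge1$ with $\Pr[P^t(X_0,X_t)>K\pi(X_t)]\le\epsilon$.
- $\mathrm{fr}_\epsilon(G)$ is the largest real $k$ for which there are disjoint sets $T_i\subseteq V$ with $\pi(T_i)\le1/k$ and $\sum_ie(T_i)\ge\epsilon$.
- $\mathrm{rk}_\epsilon(G)$ is the minimum, over all $U$ with $\pi(V\setminus U)\le\epsilon$, of the number of eigenvalues of $P[U]$ of magnitude greater than $\epsilon$.

All three parameters are at most $n^2$ and nonincreasing in $\epsilon$. For fixed $t$, the sparsity is computable in polynomial time.

**Prediction Model.** We use the model of [6], except that we sample from $\pi$, which is uniform when $G$ is regular. An optimal assignment $a$ is fixed. A multiset $S$ is then drawn from $\pi$ with replacement, and we receive $\hat a_v\in\{-1,1\}$ for each $v\in S$. The *error* is the number of elements of $S$, counted with multiplicity, for which $\hat a_v\ne a_v$. The wrong predictions may be chosen by an adversary who sees $S$.

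**Advice algorithms.** Let $\mathrm{val}(x)$ be the fraction of constraints satisfied by $x$, and let $|OPT|$ be its maximum. A random assignment shows that $|OPT|\ge1/4$.

**Definition 3.** An *advice algorithm* on $G$ with ratio $1-\epsilon$ and $\beta$ bits is a Boolean circuit that maps an instance on $G$, a random string and an advice string in $\{0,1\}^\beta$ to an assignment. For every instance, with probability at least $2/3$ over the random string, some advice string must yield value at least $(1-\epsilon)|OPT|$.

This covers adaptive queries to an optimal solution. It also covers any scheme that tries $2^\beta$ guesses and processes each one efficiently.

**Assumption 4.** *For every constant $c$ and all sufficiently large $\ell$, no nondeterministic circuit of size $\ell^c$ accepts exactly the unsatisfiable formulas of length $\ell$.*

This is the almost-everywhere form of $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. We use this form because an arbitrary class may contain graphs of very few sizes.

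**Notation.** For vectors indexed by $V$, the inner product $\langle f,g\rangle=\sum_v\pi(v)f_vg_v$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken with respect to $\pi$. So are self-adjointness and the operator norm $\|\cdot\|_{op}$. We also use the Hilbert–Schmidt norm and an entrywise norm:
$$\|M\|_{HS}^2=\sum_{u,v}\frac{\pi(u)}{\pi(v)}M(u,v)^2,\qquad \|M\|_\Sigma=\sum_{u,v}\pi(u)|M(u,v)|.$$
For $y\in[-1,1]^V$ we have $\|My\|_1\le\min\{\|M\|_{op},\|M\|_\Sigma\}$. Logarithms are in base 2.

## 3 Max-2-CSP

The results of this section hold for every graph and need no complexity assumption. We first build an algorithm LA-2CSP and then repeat it to obtain LAA-2CSP.

### 3.1 Overview of Algorithm LA-2CSP

Expand each constraint as a multilinear polynomial, and let $c_{uv}\in[-1,1]$ be the coefficient of $x_ux_v$. Set $B(u,v)=c_{uv}/d_u$ on edges and $B(u,v)=0$ elsewhere. Then
$$\mathrm{val}(x)=\mathrm{lin}(x)+\langle x,Bx\rangle,$$
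where $\mathrm{lin}$ is affine, $B$ is self-adjoint, and $|B|\le P$ entrywise. This formula extends $\mathrm{val}$ to $[-1,1]^V$.

As in [5, 6], we want to estimate the vector $Ba$. In a sparse graph most vertices have no sampled neighbor, so we first replace $B$ by a matrix whose entries are more spread out. Given a sample size $s$, LA-2CSP performs three steps.

1. Among the decompositions $B=L+R+Z$ into self-adjoint matrices, find one whose *cost*
$$\kappa=\|L\|_{HS}/\sqrt s+\|R\|_{op}+\|Z\|_\Sigma$$
is within $1/s$ of the minimum. This is a convex program.
2. Draw $v_1,\dots,v_s$ from $\pi$ and obtain their predictions. With $L_v=L(\cdot,v)/\pi(v)$, compute $g=\frac1s\sum_j\hat a_{v_j}L_{v_j}$.
3. Maximize $\mathrm{lin}(x)+\langle x,g\rangle-\|Bx-g\|_1$ over $x\in[-1,1]^V$ by linear programming. Round the coordinates one at a time without decreasing $\mathrm{val}$, which is possible by multilinearity.

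The running time is polynomial in $n$ and $s$.

### 3.2 Estimating the Coefficients from the Predictions

The vectors $L_v$ may have large norm, so we must show that a few wrong predictions cannot move $g$ far. We use symmetrization and contraction [22, Lemmas 26.2 and 26.9] in the following form. Let $\mathcal F$ be a bounded family of functions on $V$, let $\phi$ be 1-Lipschitz, and let $\sigma_j$ be independent uniform signs. Then
$$\mathbb E\sup_{f\in\mathcal F}\Big(\frac1s\sum_j\phi(f(v_j))-\mathbb E_{v\sim\pi}\,\phi(f(v))\Big)\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1s\sum_j\sigma_jf(v_j).\tag{1}$$

**Lemma 5.** *There is a random variable $D\ge0$, which depends on the sample but not on the predictions, such that $\mathbb ED\le5\kappa$ and*
$$\|g-Ba\|_1\le D+2\,\mathit{error}/s.$$

*Proof.* Put $h=\|L\|_{HS}/\sqrt s$ and $h'=\|R\|_{op}+\|Z\|_\Sigma$. Throughout, $y$ ranges over $[-1,1]^V$, so $\|(L-B)y\|_1\le h'$.

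Let $g_0=\frac1s\sum_ja_{v_j}L_{v_j}$. Its mean is $La$, and $\mathbb E_{v\sim\pi}\|L_v\|_2^2=\|L\|_{HS}^2$. Computing second moments gives
$$\mathbb E\|g_0-Ba\|_1\le h+h',\qquad\mathbb E\Big\|\frac1s\sum_j\sigma_jL_{v_j}\Big\|_1\le h.\tag{2}$$

Let $\phi(z)=\max\{|z|-1,0\}$. By self-adjointness, $\langle y,L_v\rangle=(Ly)_v$. Hence
$$\|g-g_0\|_1=\sup_y\langle y,g-g_0\rangle\le\frac2s\sup_y\sum_{j:\,\hat a_{v_j}\ne a_{v_j}}|(Ly)_{v_j}|\le\frac{2\,\mathit{error}}s+2D',$$
where $D'=\sup_y\frac1s\sum_{j=1}^s\phi((Ly)_{v_j})$.

Since $|(By)_v|\le1$ for all $v$, we have $\mathbb E_{v\sim\pi}\,\phi((Ly)_v)\le\|(L-B)y\|_1\le h'$. Applying (1) to the functions $Ly$ and using (2) gives $\mathbb ED'\le h'+2h$. Therefore $D=\|g_0-Ba\|_1+2D'$ has mean at most $5h+3h'\le5\kappa$. ∎

### 3.3 The Linear Program

The penalized objective in Step 3 and the following argument are due to Ghoshal et al. [13].

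**Lemma 6.** *The output of LA-2CSP has value at least $|OPT|-2\|g-Ba\|_1$.*

*Proof.* For $x\in[-1,1]^V$ we have $|\langle x,Bx-g\rangle|\le\|Bx-g\|_1$. So the objective of Step 3 is at most $\mathrm{val}(x)$ at every $x$. At the feasible point $a$ it is at least $\mathrm{val}(a)-2\|Ba-g\|_1$. Rounding loses nothing. ∎

### 3.4 Analysis of the Decomposition

We now show that a dense power of $G$ gives a cheap decomposition for every instance on $G$.

**Lemma 7.** *Let $\tau\in(0,\frac12]$, $\eta=\tau^{2t}/4$ and $K=\mathrm{sp}_{t,\eta}(G)$. Let $B$ be self-adjoint with $|B|\le P$. There is a set $U$ with $\pi(V\setminus U)\le\tau/2$ such that $B[U]$ has at most $K/\eta$ eigenvalues of magnitude greater than $\tau$. Consequently:*

1. $\mathrm{rk}_\tau(G)\le K/\eta$;
2. *if $s\ge K/(\eta\tau^2)$, then $B$ has a decomposition of cost at most $3\tau$.*

*Proof.* Call a pair $(u,v)$ *heavy* if $P^t(u,v)>K\pi(v)$. This relation is symmetric, because the walk is reversible. Let $U$ be the set of vertices $u$ with
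$$\sum_{v:\,(u,v)\text{ heavy}}P^t(u,v)\le\sqrt\eta.$$
By Markov's inequality, $\pi(V\setminus U)\le\sqrt\eta\le\tau/2$.

Write $(B[U])^t=B_1+B_2$, where $B_2$ holds the entries at heavy pairs and $B_1$ holds the others. Both matrices are self-adjoint and bounded entrywise in magnitude by $P^t$. The absolute row sums of $B_2$ are at most $\sqrt\eta$, so $\|B_2\|_{op}\le\sqrt\eta$. Also,
$$\|B_1\|_{HS}^2\le\sum_{u,v}\pi(u)\,K\,P^t(u,v)=K.$$
A unit eigenvector $f$ of $B[U]$ with eigenvalue of magnitude above $\tau$ satisfies $\|B_1f\|_2\ge\tau^t-\sqrt\eta=\sqrt\eta$. An orthonormal family of such vectors therefore has at most $K/\eta$ members.

Taking $B=P$ gives the first consequence. For the second, let $L$ be the part of $B[U]$ on these eigenvectors, $R=B[U]-L$ and $Z=B-B[U]$. All eigenvalues of $B[U]$ lie in $[-1,1]$, so $\|L\|_{HS}^2\le K/\eta\le\tau^2s$. Finally, $\|R\|_{op}\le\tau$ and $\|Z\|_\Sigma\le2\pi(V\setminus U)\le\tau$. ∎

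### 3.5 LAA Framework

Algorithm LAA-2CSP draws $J=\lceil2\log n\rceil$ independent samples of size $s$, which together form $S$. It runs LA-2CSP on each one and returns the best assignment.

**Theorem 8.** *Let $G$ be any graph, $t\ge1$, $\epsilon\in(0,\frac12]$ and $\tau=\epsilon/1280$. Suppose that*
$$s\ge4\tau^{-2t-2}\,\mathrm{sp}_{t,\tau^{2t}/4}(G).$$
*Then LAA-2CSP runs in time $\mathrm{poly}(n,s)$ and, with probability at least $1-1/n$, is a $\big(1-\epsilon-32\frac{\mathit{error}}{|S|}\big)$-approximation for Max-2-CSP on $G$.*

*Proof.* By Lemma 7, $\kappa\le3\tau+1/s\le4\tau$. Call one of the $J$ samples *bad* if $D>160\tau$. By Lemma 5 and Markov's inequality, this has probability at most $1/8$. So the probability that at least half of the samples are bad is at most $2^J8^{-J/2}\le1/n$.

Fewer than half of the samples contain more than $2\,\mathit{error}/J$ wrong predictions. Hence, with probability at least $1-1/n$, some sample is not bad and contains at most that many. By Lemmas 5 and 6, it yields value at least
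$$|OPT|-320\tau-8\,\mathit{error}/|S|.$$
The claim follows from $|OPT|\ge1/4$. ∎

This gives consistency and smoothness. For robustness we run any classical approximation algorithm in parallel, as in [6]. For Max-CUT and Max-2-LIN, this guarantees ratio $0.878$ [14].

## 4 Lower Bound on the Advice

In this section we prove that fragmentation forces long advice. Fix constants $\alpha,\gamma>0$. We consider graphs $G$ and integers $w$ with
$$m\ge n^{1+\alpha},\qquad n^\gamma\le w\le n^{\alpha/30}.\tag{3}$$
We assume that $n$ is large in terms of $\alpha$ and $\gamma$. Every $o(1)$ term is uniform over the remaining data.

A *system* is a list of between $1$ and $w$ equations $y_cy_{c'}=\sigma$ in variables $y\in\{-1,1\}^w$, where $c\ne c'$ and $\sigma=\pm1$. Repetitions are allowed.

### 4.1 Embedding Many Systems in the Graph

Each group of pieces of $G$ will encode one system. A small random set of vertices represents the variables, and many other vertices each test one random equation. We do not force different copies of a variable to agree. Instead, each testing vertex sees its own fractional assignment in its neighborhood, and we round that assignment by convexity. The variable vertices are so few that they cannot adapt to the random choice of equations.

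**Lemma 9.** *Assume (3), and let $k=\mathrm{fr}_{1/w}(G)\ge w^3$. There are an integer $r$ with $k/(4w^2)\le r\le n$ and two circuits of size $\mathrm{poly}(n)$, depending on $G$ and sharing their random bits, with the following properties. The first maps any systems $\Phi_1,\dots,\Phi_r$ to a Max-2-LIN instance on $G$. With probability $1-o(1)$, the second maps the systems and any assignment of value at least $|OPT|-w^{-13}$ to assignments of $\Phi_1,\dots,\Phi_r$, at least $0.9r$ of which are optimal.*

*Proof.* **Preparing the graph.** This part depends only on $G$ and $w$, and is hard-wired into the circuits. Take sets witnessing $\mathrm{fr}_{1/w}(G)=k$. Together they contain at least $m/w$ edges, and each contains at most $m/k$. Orient each of these edges toward its endpoint of larger degree in $G$, breaking ties arbitrarily. Then proceed as follows.

1. Keep the arcs whose tail has degree in $[d,2d)$ in $G$, where $d$ is the power of two that keeps the most arcs.
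2. Keep a directed cut containing at least a quarter of these arcs, so that no vertex is both a head and a tail. At least $m/(4w(1+\log n))\ge2m/w^2$ arcs remain.
3. Discard the tails with fewer than $m/(nw^2)$ arcs. At least $m/w^2$ arcs remain.
4. Merge the sets greedily into groups containing between $m/k$ and $2m/k$ arcs. Discard the leftover sets, which contain fewer than $m/k\le m/w^3$ arcs in total.

Let $r$ be the number of groups and $W$ the number of remaining arcs. For a tail $v$, let $o_v$ be its number of arcs and $i(v)$ its group. Both ends of an arc lie in the same group, and
$$\frac m{2w^2}\le W\le\frac{2rm}k,\qquad\frac{n^\alpha}{w^2}\le o_v<2d.\tag{4}$$
In particular $r\ge k/(4w^2)$. Every head has degree at least $d$, so there are at most $2m/d$ heads.

**The instance.** Put $\xi=w^{-2}$ and $\zeta=w^{-9}$. Independently, each head receives color $c$ with probability $\zeta$ for each $c\in\{1,\dots,w\}$, and otherwise stays uncolored. Each tail $v$ independently picks a uniformly random equation $q_v$ of $\Phi_{i(v)}$, say $y_cy_{c'}=\sigma$.

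An arc from $v$ to a head $u$ gets the equation $x_ux_v=1$ if $u$ has color $c$, and $x_ux_v=\sigma$ if $u$ has color $c'$. Call these edges *active*. Every other edge of $G$ gets an independent uniform right-hand side, a form of padding also used in [1]. Fair coins simulate all these choices up to exponentially small error.

Let $\sigma_{uv}$ be the right-hand side on edge $uv$. An assignment $x$ satisfies $m/2+Q(x)+Q'(x)$ equations. Here $Q$ and $Q'$ are the sums of $\sigma_{uv}x_ux_v/2$ over the active and the inactive edges, respectively.

For a tail $v$, define $z^v\in\mathbb R^w$ by letting $z^v_c$ be the sum of $x_u$ over the out-neighbors $u$ of $v$ that have color $c$. For an equation $q$ of the form $y_cy_{c'}=\sigma$, put $f_q(z)=|z_c+\sigma z_{c'}|/2$. The contribution of $v$ to $Q(x)$ is $x_v(z^v_c+\sigma z^v_{c'})/2$. Therefore
$$Q(x)\le\sum_vf_{q_v}(z^v),\tag{5}$$
with equality when the values of the tails are chosen optimally. Here and below, sums over $v$ range over the tails.

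Let $F_i$ be the average of $f_q$ over the equations of $\Phi_i$. It is a seminorm, and $F_i(z)\le\max_c|z_c|$. On $\{-1,1\}^w$ it equals the fraction of satisfied equations. Let $\mathrm{opt}_i$ be its maximum there.

**Four likely events.** Put $\Gamma=\xi\zeta W$, so that $\Gamma\ge m/(2w^{13})$ by (4). The following events hold simultaneously with probability $1-o(1)$.

*(E1) Every tail $v$ has $(1\pm\xi)\zeta o_v$ out-neighbors of each color.* By the Chernoff bound and (4), this fails with probability at most $2nw\exp(-n^\alpha/(3w^{15}))=o(1)$.

*(E2) At most $m/(w^7d)$ heads are colored.* The expected number is at most $2m/(w^8d)$, so this fails with probability at most $2/w$.

*(E3) For every $x$, we have $\big|\sum_vf_{q_v}(z^v)-\sum_vF_{i(v)}(z^v)\big|\le\Gamma$.* Fix a coloring that satisfies (E1) and (E2), and fix the values of the colored heads. This determines every $z^v$. The variables $f_{q_v}(z^v)$ are then independent, have means $F_{i(v)}(z^v)$, and lie in $[0,2\zeta o_v]$. Since $\sum_v(2\zeta o_v)^2\le8\zeta^2dW$, Hoeffding's inequality bounds the probability of a larger deviation by
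$$2\exp\Big(-\frac{\xi^2W}{4d}\Big)\le2\exp\Big(-\frac m{8w^6d}\Big).$$
The colored heads have at most $2^{m/(w^7d)}$ assignments. As $m/d\ge n^\alpha\ge w^{30}$, the union bound gives failure probability $o(1)$.

*(E4) For every $x$, we have $|Q'(x)|\le\Gamma$.* By (3), $\sqrt{nm}\le mw^{-15}\le\Gamma$. For a fixed $x$, Hoeffding's inequality gives $\Pr[|Q'(x)|>\sqrt{nm}]\le2e^{-2n}$, and there are $2^n$ assignments.

From now on we assume these events.

**A good assignment exists.** In group $i$, give each head of color $c$ the value of $y_c$ in a fixed optimal solution of $\Phi_i$. Then choose the values of the tails optimally, and call the resulting assignment $x^*$. By (E1), its vectors satisfy $F_{i(v)}(z^v)\ge\zeta o_v(\mathrm{opt}_{i(v)}-\xi)$. By (E3) and the equality case of (5),
$$Q(x^*)\ge\zeta\sum_vo_v\,\mathrm{opt}_{i(v)}-2\Gamma.\tag{6}$$

**Decoding.** Let $x$ have value at least $|OPT|-w^{-13}$. It satisfies at most $mw^{-13}\le2\Gamma$ fewer equations than $x^*$. By (E4),
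$$Q(x)\ge Q(x^*)-4\Gamma.\tag{7}$$

Now let $z^v$ denote the vectors of $x$. By (E1), the point $z^v/((1+\xi)\zeta o_v)$ lies in $[-1,1]^w$. Round it one coordinate at a time to $y^v\in\{-1,1\}^w$, without decreasing the convex function $F_{i(v)}$. For each $i$, the decoder outputs the best $y^v$ of group $i$.

We have $F_{i(v)}(z^v)\le\zeta o_v(F_{i(v)}(y^v)+\xi)$. So (5) and (E3) give
$$Q(x)\le\zeta\sum_vo_vF_{i(v)}(y^v)+2\Gamma.$$
Combining this with (6), (7) and (4),
$$\sum_vo_v\big(\mathrm{opt}_{i(v)}-F_{i(v)}(y^v)\big)\le8\xi W\le\frac{16\,rm}{w^2k}.$$
All terms on the left are nonnegative. A system has at most $w$ equations, so a group in which no $y^v$ is optimal contributes at least $m/(kw)$. There are thus at most $16r/w\le r/10$ such groups. ∎

### 4.2 Solving Many Systems Requires Long Advice

The next lemma is a variant of Drucker's nondeterministic direct product theorem [9]; see also [10]. We need a version in which a tenth of the answers may be wrong, and we prove it directly. The proof pairs up formulas as in [11] and shuffles each pair as in the graph non-isomorphism protocol [15].

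**Lemma 10.** *There is an absolute constant $c_0$ such that the following holds for all large $w$ and all $r\ge10$. Suppose that a circuit $A$ reads $r$ systems, a random string and $\beta\le r/4$ advice bits. Suppose that for all $r$-tuples of systems, with probability at least $1/2$, some advice makes $A$ solve at least $0.9r$ of them optimally. Then the unsatisfiable formulas of length $\ell=\lfloor w^{1/c_0}\rfloor$ are recognized by a nondeterministic circuit of size $\mathrm{poly}(|A|,r,w)$.*

*Proof.* Take an ordered pair of formulas of length $\ell$, at positions $0$ and $1$. Form the circuit that reads a position and an assignment, and evaluates the formula at that position. Apply the standard reduction to NAE-3-SAT with three distinct variables per clause. Any solution of the resulting instance efficiently yields a satisfying input of the circuit.

Replace each clause by three equations stating that its literals differ pairwise. Two of them hold if the clause is satisfied, and none holds otherwise. For a suitable $c_0$, this gives a system. If at least one of the two formulas is satisfiable, then from any optimal solution of this system we can *extract* the position of a satisfiable formula. On other assignments, the extraction returns some bit.

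**A test.** The test receives formulas $\varphi_1,\psi_1,\dots,\varphi_r,\psi_r$. It draws uniform bits $\chi_1,\dots,\chi_r$ and a random string for $A$. It builds $\Phi_i$ from the pair that has $\varphi_i$ at position $\chi_i$ and $\psi_i$ at position $1-\chi_i$. It accepts if, for some advice, the bit extracted from the $i$-th output of $A$ equals $\chi_i$ for at least $0.9r$ indices $i$. Once its random choices are fixed, the test is a nondeterministic circuit of polynomial size.

Let $\mathcal D^+$ be any distribution on satisfiable formulas and $\mathcal D^-$ any distribution on unsatisfiable ones. Draw all formulas independently, with every $\varphi_i$ from $\mathcal D^+$.

- If every $\psi_i$ comes from $\mathcal D^-$, then every optimal solution of $\Phi_i$ yields $\chi_i$. The test accepts with probability at least $1/2$.
- If every $\psi_i$ comes from $\mathcal D^+$, then the ordered pairs are independent of $\chi$. By Hoeffding's inequality, each fixed advice string succeeds with probability at most $e^{-0.32r}$. The test accepts with probability at most $2^{r/4}e^{-0.32r}\le1/4$.

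**From the test to one circuit.** Switch the distributions of the $\psi_i$ from $\mathcal D^+$ to $\mathcal D^-$ one at a time. Some switch raises the acceptance probability by at least $1/(4r)$. By averaging, we can fix all other formulas and all random choices. This gives a nondeterministic circuit $T$ on a single formula with
$$\mathbb E_{\psi\sim\mathcal D^-}T(\psi)-\mathbb E_{\psi\sim\mathcal D^+}T(\psi)\ge\frac1{4r}.$$

Consider the finite zero-sum game in which one player picks a nondeterministic circuit $T$ within this size bound. The other picks an unsatisfiable $\psi^-$ and a satisfiable $\psi^+$, and the payoff is $T(\psi^-)-T(\psi^+)$. The expected payoff depends only on the two marginals of the second player's strategy. By the minimax theorem, some distribution on circuits therefore has expected payoff at least $1/(4r)$ against every pair.

By Hoeffding's inequality, some list of $O(r^2\ell)$ circuits reproduces the acceptance probabilities of this distribution within $1/(10r)$ on all inputs of length $\ell$. Hence a formula is unsatisfiable exactly when the number of accepting circuits in the list reaches a fixed threshold. A nondeterministic circuit verifies this by guessing that many accepting computations. ∎

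### 4.3 The Bound for a Single Graph

**Theorem 11.** *Under Assumption 4, for all $\alpha,\gamma,c>0$ there is $n_0$ such that the following holds whenever $n\ge n_0$ and $G,w$ satisfy (3). If Max-2-LIN on $G$ has an advice algorithm with ratio $1-w^{-13}$, size at most $n^c$ and $\beta$ bits, then*
$$\mathrm{fr}_{1/w}(G)\le w^3\max\{\beta,1\}.$$
*This remains true if the algorithm only reaches value $|OPT|-w^{-13}$ with probability $0.6$.*

*Proof.* Suppose that there are arbitrarily large counterexamples. For each of them, Lemma 9 gives $r\ge\frac w4\max\{\beta,1\}\ge\max\{4\beta,10\}$. Compose the encoder, the advice algorithm and the decoder. The result has size $\mathrm{poly}(n)$ and succeeds with probability $0.6-o(1)$, so Lemma 10 applies.

Since $w\ge n^\gamma$, the resulting nondeterministic circuit has size $\ell^{O(1)}$, with an exponent that depends only on $\alpha,\gamma,c$. This happens for infinitely many $\ell$, contradicting Assumption 4. ∎

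## 5 The Characterization

It remains to show that fragmentation is the only obstacle to having a dense power. The connection between small-set expansion, random walks and threshold rank is due to Arora, Barak and Steurer [4], and to Steurer [23] for expansion close to one. We prove the versions we need, which tolerate exceptional vertices and irregular degrees.

### 5.1 Comparing the Parameters

**Lemma 12.** *Let $\eta=\epsilon/(5t)$ and $p=\eta^3n^{-2/t}$. Then $\mathrm{sp}_{t,\epsilon}(G)\le4\,\mathrm{fr}_p(G)/\eta$.*

*Proof.* Put $k=2\,\mathrm{fr}_p(G)$, $\Lambda=n^{2/t}$ and $\rho=\eta^2/\Lambda$, so that $p=\rho\eta$. Take a maximal family of disjoint nonempty sets $T$ with $\pi(T)\le1/k$ and $e(T)\ge\rho\pi(T)$. Let $Y$ be their union. Since $k>\mathrm{fr}_p(G)$, we have $\rho\pi(Y)<p$, that is, $\pi(Y)<\eta$. By maximality,
$$e(T)\le\rho\pi(T)\quad\text{for all }T\subseteq V\setminus Y\text{ with }\pi(T)\le1/k.\tag{8}$$

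Let $K=2k/\eta$ and $M_j=K\Lambda^{t-j}$ for $0\le j\le t$. Given $X_0=u$, define $\mu_j(v)=P^j(u,v)/\pi(v)$ and
$$T_j=\{v:\mu_j(v)>M_j\},\qquad T'_j=\{v:\mu_j(v)>\eta M_{j+1}\}.$$
By Markov's inequality, $\pi(T_j)\le1/M_j$ and $\pi(T'_j)\le1/(\eta M_{j+1})$. We must show that $\Pr[X_t\in T_t]\le\epsilon$.

The set $T_0$ is empty, because $\mu_0\le2m\le M_0$. So if $X_t\in T_t$, there is $j<t$ with $X_j\notin T_j$ and $X_{j+1}\in T_{j+1}$. For a fixed $j$, this event splits into three cases.

1. One of $X_j,X_{j+1}$ lies in $Y$. By stationarity, this has probability at most $2\eta$.
2. We have $X_j\notin T'_j$. Given $X_0$, this case has probability at most $\eta M_{j+1}\pi(T_{j+1})\le\eta$.
3. Both vertices lie in $T=(T'_j\cup T_{j+1})\setminus Y$. Here $\pi(T)\le2/(\eta M_{j+1})\le1/k$. Since $X_j\notin T_j$, inequality (8) bounds the probability given $X_0$ by $M_j\,e(T)\le2\Lambda\rho/\eta=2\eta$.

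Summing over the cases and over $j$ gives $5\eta t=\epsilon$. ∎

**Lemma 13.** *For $p\in(0,\frac12]$ we have $\mathrm{fr}_p(G)\le16\,\mathrm{rk}_{p/8}(G)/p^2$.*

*Proof.* Let $k=\mathrm{fr}_p(G)$, and let $U$ attain $r=\mathrm{rk}_{p/8}(G)$. Intersect the sets witnessing $k$ with $U$. They still contain at least a $3p/4$ fraction of the edges. Discard the empty sets and those with $e(T)<\frac p4\pi(T)$. The remaining $j$ sets contain at least a $p/2$ fraction of the edges, so $j\ge pk/2$.

Their normalized indicator vectors $f_1,\dots,f_j$ are orthonormal and satisfy $\langle f_i,P[U]f_i\rangle\ge p/4$. We also have $P[U]\preceq\Pi+\frac p8I$ for an orthogonal projection $\Pi$ of rank $r$. Summing over $i$ gives $jp/4\le r+jp/8$. Hence $r\ge jp/8\ge p^2k/16$. ∎

### 5.2 Proof of Theorem 1

Since $\gamma$ is arbitrary, it suffices to derive each conclusion with $n^{2\gamma}$ in place of $n^\gamma$. Constant factors are absorbed by $\epsilon^{-C}$. Note that $m\ge n^{1+\alpha}$ forces $n\ge4$ and $\alpha<1$.

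**(a) ⇒ (b).** Use the correct predictions as advice. Since $b(G)\le n$, the running time is polynomial in $n/\epsilon$.

**(b) ⇒ (c).** Given $\gamma$, take $C$ from (b), and put $\gamma'=\min\{\gamma/(13C+3),\,\alpha/60\}$. We bound $\mathrm{fr}_p(G)$ for every $p\in(0,\frac12]$.

If $p<n^{-\alpha/60}$, or if $n$ is bounded by a constant, then $\mathrm{fr}_p(G)\le n^2\le p^{-O(1)}$.

Otherwise, let $w=\lceil\max\{n^{\gamma'},1/p\}\rceil$. It satisfies (3) with $\gamma'$ in place of $\gamma$. For $\epsilon=w^{-13}$, the algorithm in (b) has size at most $n^{2C}$. Theorem 11 and the bound $w\le n^{\gamma'}p^{-2}$ give
$$\mathrm{fr}_p(G)\le\mathrm{fr}_{1/w}(G)\le b(G)\,n^\gamma w^{13C+3}\le b(G)\,n^{2\gamma}p^{-2(13C+3)}.$$

**(c) ⇒ (d).** Given $\gamma$, take $C$ from (c) and let $t=\lceil2C/\gamma\rceil$. By Lemma 12,
$$\mathrm{sp}_{t,\epsilon}(G)\le4\,b(G)\,n^{\gamma+2C/t}(5t/\epsilon)^{3C+1}\le b(G)\,n^{2\gamma}\epsilon^{-O(1)}.$$

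**(d) ⇒ (a).** Apply Theorem 8 with the smallest admissible $s$, and use $\log n=O(n^\gamma)$.

Finally, Lemma 7 gives **(d) ⇒ (e)** and Lemma 13 gives **(e) ⇒ (c)**. ∎

## 6 Applications

We now evaluate the characterization on several families. The upper bounds are unconditional. The lower bounds use Assumption 4 and concern algorithms of size $\mathrm{poly}(n/\epsilon)$.

**Dense and almost sparse graphs.** In any graph, a vertex drawn from $\pi$ has degree below $\epsilon m/n$ with probability at most $\epsilon/2$. Since $P(u,v)/\pi(v)=2m/(d_ud_v)$ on edges,
$$\mathrm{sp}_{1,\epsilon}(G)\le\frac{2n^2}{\epsilon^2m}.$$
So $(n^2/m)\log n\cdot\mathrm{poly}(1/\epsilon)$ predictions always suffice. Up to the polynomial in $1/\epsilon$, the sample sizes of [6, 12] for arity two correspond to the case $t=1$.

**Hamming graphs.** Fix $d\ge2$ and let $q\ge3$ grow. Join two words of $\{1,\dots,q\}^d$ if they differ in exactly one coordinate. Then $n=q^d$, and we may take $\alpha=1/(2d)$. The lines in the first direction contain a $1/d$ fraction of the edges, so $\mathrm{fr}_{1/d}(G)\ge n^{1-1/d}=\Theta(n^2/m)$. Hence $n^\theta\,\mathrm{poly}(1/\epsilon)$ advice bits do not suffice for Max-2-LIN for any $\theta<1-1/d$. The general upper bound thus has the optimal exponent here, although these graphs have a constant spectral gap.

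**Distance graphs of the hypercube.** Fix a rational $\rho\in(0,\frac12)$. For $\rho d$ an integer, join two words of $\{0,1\}^d$ if their Hamming distance is $\rho d$. The degree is $n^{H(\rho)-o(1)}$, where $H$ is the binary entropy, so its exponent can be arbitrarily small. Nevertheless, statement (d) holds with $b=1$.

Given $\gamma$, choose $\beta>0$ such that, for large $d$, we have $\binom dj\ge n^{1-\gamma}$ whenever $|j-d/2|\le2\beta d$. Choose $t$ with $(1-2\rho)^t\le2\beta$. Suppose first that each step flips the coordinates independently with probability $\rho$. Then the distance between $X_0$ and $X_t$ falls outside this range with probability at most $2e^{-2\beta^2d}$.

The actual walk is this process conditioned on an event of probability at least $(d+1)^{-t}$. So for large $d$, it leaves the range with probability at most $n^{-c}$, for a constant $c>0$. For $u,v$ at a distance $j$ within the range, symmetry gives $P^t(u,v)\le1/\binom dj\le n^\gamma\pi(v)$. Thus $\mathrm{sp}_{t,\epsilon}\le n^\gamma$ for $\epsilon\ge n^{-c}$, and $\mathrm{sp}_{t,\epsilon}\le n^2\le\epsilon^{-2/c}$ otherwise. Hence $n^\gamma\,\mathrm{poly}_\gamma(1/\epsilon)$ predictions suffice for every $\gamma>0$.

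**Max-2-SAT.** Theorem 1 remains true with Max-2-SAT in (b). Each equation is the conjunction of two clauses; replace it by a random one of them. An assignment of value $\mathrm{val}(x)$ then has expected value $(1+\mathrm{val}(x))/2$. By Hoeffding's inequality, with probability $1-o(1)$, all assignments are within $\sqrt{n/m}\le w^{-15}$ of their expectations. Ratio $1-w^{-14}$ for the clauses therefore gives value at least $|OPT|-w^{-13}$ for the equations, and Theorem 11 applies.

**Max-CUT.** A *2-lift* of $G$ has vertices $(u,\pm1)$, and replaces each edge of $G$ by a perfect matching between the two corresponding pairs. Suppose that, in addition to $m\ge n^{1+\alpha}$, all eigenvalues of $P$ are at least $-n^{-\alpha}$. Then (b) ⇒ (c) also holds when the problem in (b) is Max-CUT on the 2-lifts of $G$.

Given equations $x_ux_v=\sigma_{uv}$, join $(u,i)$ to $(v,-\sigma_{uv}i)$ for $i=\pm1$. Write the side of $(u,i)$ in a cut as $y_u+ix_u$, with $x,y\in\{-1,0,1\}^V$. The fraction of cut edges is
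$$\mathrm{val}(x)-\tfrac12\langle y,Py\rangle\le\mathrm{val}(x)+\tfrac12n^{-\alpha}.$$
Every $x\in\{-1,1\}^V$ arises with $y=0$. So a cut with ratio $1-w^{-14}$ yields, after rounding $x$, an assignment of value at least $|OPT|-w^{-13}$, and Theorem 11 applies.

Hamming graphs satisfy the eigenvalue condition, since their least eigenvalue is $-1/(q-1)$. The optimal exponent of the number of predictions for Max-CUT on their 2-lifts is therefore $1-1/d$.
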